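# Quantum algorithms and lower bounds for locating a known convex function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing an unknown convex function of $n$ variables is now known to take $\tilde\Theta(n)$ quantum queries. We ask how many are needed when the shape of the function is known and only its position is hidden. We show that $\tilde O(\sqrt n)$ evaluation queries suffice for every Lipschitz convex function. In particular, in any normed space, a hidden point can be found with $\tilde O(\sqrt n)$ quantum queries of the form "is it within distance $t$ of $x$?", whereas classically $\Omega(n)$ are necessary. The same method locates any known convex body from membership queries, given a warm start. We also show that the max-norm is the hardest shape up to logarithmic factors, and that our speedup requires an oracle with inverse-polynomial error.

## 1 Introduction

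Chakrabarti, Childs, Li, and Wu [1], and independently van Apeldoorn, Gilyén, Gribling, and de Wolf [2], showed that a quantum computer can solve an $n$-dimensional convex program with $\tilde O(n)$ evaluation and membership queries. Here tildes hide factors polylogarithmic in the dimension and the accuracy parameters. Both papers also proved lower bounds of order $\sqrt n$. Recently, Augustino et al. [3] and Childs [4] closed the gap with $\tilde\Omega(n)$ lower bounds for ellipsoids and quadratic functions.

These two generations of lower bounds hide different things. The recent ones hide a matrix, and hence a *shape*. The instances of [1] are a cube and a max-norm distance function, and they hide only a *position*. For those instances $\tilde\Theta(\sqrt n)$ is the right answer, because they are equivalent to search with wildcards [5, 6].

The wildcard algorithms test subsets of coordinates, so they depend on the product structure of the cube. A general polytope or norm has no such structure. Is some other shape harder to locate than the cube? We show that with evaluation queries, none is.

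### 1.1 Convex optimization with a known shape

Let $n\ge2$ and let $\|\cdot\|_X$ be a norm on $\mathbb R^n$. Let $f\colon\mathbb R^n\to\mathbb R$ be a known convex function that is $L$-Lipschitz for this norm and attains its minimum. We normalize so that $f(0)=0=\min f$. An unknown vector $s$ satisfies $\|s\|_X\le R$. The *location problem* is to find $x$ with
$$f(x-s)\le\epsilon. \tag{1.1}$$
We consider two oracles, each with error $\eta\ge0$:

- An *evaluation oracle* maps $x$ to a number within $\eta$ of $f(x-s)$.
- A *threshold oracle* maps $(x,t)$ to $+1$ if $f(x-s)\le t-\eta$, to $-1$ if $f(x-s)>t+\eta$, and to either sign otherwise.

Each oracle is a fixed function that can be queried in superposition, on a finite set of arguments chosen in advance by the algorithm. The algorithm must succeed with probability $2/3$ for every valid oracle. Two evaluation queries simulate one threshold query. We count only queries, and make no claim about gate complexity.

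### 1.2 Contributions

Our main result applies to every shape.

**Theorem 1.1.** *For every $f$ as above and $0<\epsilon\le LR/2$, the location problem can be solved with*
$$T=O\big(\sqrt{n\log n}\,\log(nLR/\epsilon)\big)$$
*quantum queries to a threshold oracle with error $\epsilon/(16T^2)$. If $f$ is an $\ell_p$ norm with $1\le p\le\infty$, then $\sqrt{n\log n}$ can be replaced by $\sqrt n$. The implied constants are absolute.*

To our knowledge, the best previous bound was the $\tilde O(n)$ of [1, 2], even for general norms. When $f=\|\cdot\|_X$, a classical algorithm needs $\Omega(n\log(R/\epsilon))$ threshold queries. Indeed, a decision tree of depth $d$ has at most $2^d$ outputs, and each is correct for at most an $(\epsilon/R)^n$ fraction of the shifts. Thus every norm admits an essentially quadratic quantum speedup.

The method also applies to membership queries. Let $B$ denote the Euclidean unit ball.

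**Theorem 1.2.** *Let $K$ be a known convex body with $rB\subseteq K\subseteq RB$, and let $0<\epsilon\le r/2$. Suppose that $\|s\|_2\le c\,r^3/(R^2n\log n)$ for a small absolute constant $c$. Then $s$ can be found within Euclidean distance $\epsilon$ using $O(\sqrt{n\log n}\,\log(r/\epsilon))$ quantum queries to a membership oracle for $K+s$ with error $r(\epsilon/nR)^{O(1)}$.*

*If only $\|s\|_2\le r/2$ is promised, then $n\operatorname{polylog}(nR/r)$ further queries suffice, independently of $\epsilon$.*

We complement these algorithms with two lower bounds.

**Theorem 1.3.** *Let $f=\|\cdot\|_X=\|\cdot\|_\infty$ and $R\ge100\epsilon$. The location problem requires*

*(a) $\Omega(\sqrt n\log(R/\epsilon))$ quantum queries to an exact threshold oracle, and*

*(b) $\Omega\big(n\eta^2/(\epsilon^2\log^2n)\big)$ quantum queries to an evaluation oracle with error $\eta\le\epsilon$.*

For $R/\epsilon\ge n$, part (a) shows that the max-norm takes $\Theta(\sqrt n\log(R/\epsilon))$ threshold queries. It follows that no $1$-Lipschitz convex function is harder by more than a factor $O(\sqrt{\log n})$. Part (b) shows that $\tilde O(\sqrt n)$ queries are possible only if $\eta/\epsilon=\tilde O(n^{-1/4})$. Table 1 summarizes the query bounds.

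| What is hidden | Upper bound | Lower bound |
|---|---|---|
| The whole function | $\tilde O(n)$ [1, 2] | $\tilde\Omega(n)$ [3, 4] |
| A Boolean shift of the max-norm | $\tilde O(\sqrt n)$ [1, 5, 6] | $\tilde\Omega(\sqrt n)$ [1] |
| A real shift of any known function (this paper, threshold queries) | $O(\sqrt{n\log n}\log\frac{nLR}{\epsilon})$ | $\Omega(\sqrt n\log\frac{LR}{\epsilon})$ |

*Table 1: Worst-case quantum query complexities.*

### 1.3 Overview of techniques

#### 1.3.1 Upper bound

A very wide wave packet centered at $s$ can be prepared approximately without knowing $s$. Measuring a narrow packet centered at $s$ reveals $s$. We convert the first into the second using the adversary method for state conversion [11]. The relevant Gram matrices are correlations $\langle w,S_zu\rangle$, where $S_z$ translates by the difference $z$ of two possible shifts. Such a correlation has constant query cost if $u$ lies inside a sublevel set $K$ and $w$ lies outside it. The proof reduces everything to this case in three steps.

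1. Every correlation $\langle a,S_zb\rangle$ can be rewritten as $\langle b',S_za\rangle$ with $\|b'\|=\|b\|$. Informally, $b$ jumps over $a$. Repeated jumps move the pair in a chosen direction, and we pay only for the amplitude that leaves $K$. Amplitude can leave only once, so $k$ jumps cost $O(\sqrt k)$. We call this *leapfrogging*.
2. It follows that multiplying the Gram matrix of a packet in $K$ by $e^{iy\cdot z}$ costs about $\sqrt{h_K(y)}$, where $h_K$ is the support function.
3. By the $MM^*$ estimate, every symmetric convex body nearly contains a packet whose typical momentum $y$ has $h_K(y)=O(n\log n)$. Hence halving a packet costs $O(\sqrt{n\log n})$.

The function $f$ need not be symmetric, because a time-reversal identity lets a test for a set also serve as a test for its reflection.

#### 1.3.2 Lower bounds

For exact threshold queries, we add $n$ copies of the adversary matrix for ordered search [17]. For noisy evaluation queries, we use the permitted error to replace the maximum by a soft maximum. A query then adds only $O(1)$ to the kinetic energy of a register holding $s$, while locating $s$ requires energy in all $n$ coordinates.

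### 1.4 Open questions

- Can every known convex body be located with $\tilde O(\sqrt n)$ membership queries from an interior point alone? Our proof needs a warm start.
- Is the factor $\sqrt{\log n}$ necessary for some norm?
- For which shapes can the algorithm be made gate-efficient?

**Organization.** Section 2 proves Theorems 1.1 and 1.2, and Section 3 proves Theorem 1.3. Appendix A proves the state conversion lemma that we use.

**Related work.** The closest results are the algorithms of Ambainis and Montanaro [5] and Belovs [6] for wildcards and group testing. Cornelissen et al. [7] use translation symmetry and Fourier analysis of the adversary bound to study restricted wildcard queries. These works concern Boolean strings.

Some round shapes are much easier than the cube: see Jordan [8] for quadratics and Liu [9] for radial functions. Classical search with $\ell_p$ distance queries is studied in [10]. The square-root saving in our first step resembles that of Lin and Lin [13] for algorithms that rarely guess wrongly. Our use of the $MM^*$ estimate to localize a Gaussian together with its Fourier transform follows Banaszczyk's work on lattices [15].

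## 2 Upper bound

In this section we prove a general result about nested convex bodies (Theorem 2.1) and deduce both algorithms from it.

**Overview.** Section 2.1 gives definitions and states the general result. Sections 2.2–2.4 prove it. Sections 2.5 and 2.6 apply it to threshold and membership oracles.

### 2.1 Oracle definitions

For a convex body $K=-K$, let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $h_K(y)=\max_{x\in K}y\cdot x$. A norm without a subscript is a Hilbert space norm or an operator norm. For $u,w\in L^2(\mathbb R^n)$, let $\hat u$ be the unitary Fourier transform, let $(S_zu)(x)=u(x-z)$, and put
$$C_{w,u}(z):=\langle w,S_zu\rangle=\int\overline{\hat w(\xi)}\,\hat u(\xi)\,e^{-i\xi\cdot z}\,d\xi. \tag{2.1}$$

Fix a positive integer $T$, a finite set $\mathcal Q$ of queries, and a finite set of inputs. Each input $\alpha$ consists of a shift $s_\alpha\in\mathbb R^n$ and an oracle $o_\alpha\colon\mathcal Q\to\{\pm1\}$. Different inputs may have the same shift or the same oracle.

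**Definition 2.1 (Guarded bodies).** The oracle *distinguishes* measurable sets $U,V\subseteq\mathbb R^n$ if there is a measurable map $Q\colon\mathbb R^n\to\mathcal Q$ such that
$$o_\alpha(Q(x))\ne o_\beta(Q(x))\quad\text{whenever}\quad x\in(U+s_\alpha)\cap(V+s_\beta).$$
A pair $U\subseteq U'$ of symmetric convex bodies is *guarded* if the oracle distinguishes $U$ from a set $V$ with $V\cup(-V)\supseteq\mathbb R^n\setminus U'$. We write $K\prec K'$ if there is a chain
$$K=U_0\subseteq U_1\subseteq\dots\subseteq U_{T^2}=K'$$
in which every consecutive pair is guarded.

**Definition 2.2 (Uncertainty product).** For a symmetric convex body $K$, let
$$\tau(K):=\inf_{\|\psi\|=1}\ \int\|x\|_K\,|\psi(x)|^2\,dx\cdot\int h_K(\xi)\,|\hat\psi(\xi)|^2\,d\xi.$$

The product is unchanged when either $\psi$ or $K$ is dilated.

**Proposition 2.1.** *Every symmetric convex body in $\mathbb R^n$ has $\tau(K)=O(n\log(n+1))$. For $\ell_p$ balls, $\tau(K)=O(n)$ uniformly in $p$.*

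*Proof.* Let $G$ be a standard Gaussian vector. The $MM^*$ estimate of Figiel, Tomczak-Jaegermann, and Pisier [14] states that some invertible matrix $\Lambda$ satisfies
$$\mathbb E\|\Lambda G\|_K\cdot\mathbb E\,h_K(\Lambda^{-\mathsf T}G)=O(n\log(n+1)).$$
If $\psi$ is the square root of the density of $\Lambda G$, then $|\hat\psi|^2$ is the density of $\Lambda^{-\mathsf T}G/2$. This proves the first claim.

For $p\ge2$, let $\psi$ be the $n$th tensor power of a fixed smooth unit vector in $L^2(\mathbb R)$ supported in $[-1,1]$. The first integral is at most $n^{1/p}$. The second is $O(n^{1-1/p})$, because $h_K(\xi)\le n^{1/2-1/p}\|\xi\|_2$. For $p\le2$, exchange $\psi$ and $\hat\psi$. ∎

**Theorem 2.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $K_m\prec K_{m-1}\prec\dots\prec K_0$, with $K_{i-1}\subseteq2K_i$ and $\tau(K_i)<\tau$ for $1\le i\le m$, where $\tau\ge1$. Suppose also that every $s_\alpha$ lies in $(c_0/\tau)K_1$ and that $T\ge C_0m\sqrt\tau$. Then there is a $T$-query quantum algorithm that, on every input $\alpha$, outputs a point of $K_m+s_\alpha$ with probability at least $3/4$.*

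### 2.2 Queries to correlations

We use the filtered $\gamma_2$ norm of [11], with an extra term that accounts for approximation error.

**Definition 2.3 (Cost).** For a complex matrix $M$ indexed by inputs, $\operatorname{cost}(M)$ is the infimum of all $A$ for which there are vectors satisfying
$$M_{\alpha\beta}=\sum_{q:\,o_\alpha(q)\ne o_\beta(q)}\langle a_{\alpha,q},b_{\beta,q}\rangle+\frac1T\langle c_\alpha,d_\beta\rangle \tag{2.2}$$
and, for every $\alpha$,
$$\sum_q\|a_{\alpha,q}\|^2+\|c_\alpha\|^2\le A,\qquad\sum_q\|b_{\alpha,q}\|^2+\|d_\alpha\|^2\le A.$$
The cost of a function $\omega\colon\mathbb R^n\to\mathbb C$ is the cost of the matrix with entries $\omega(s_\beta-s_\alpha)$.

Direct sums and rescaling show that cost is a norm on a finite-dimensional space. In particular, it obeys the triangle inequality for integrals. The following lemma, proved in Appendix A, turns a cost bound into an algorithm.

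**Lemma 2.1 (State conversion).** *Let $\phi_\alpha,\chi_\alpha$ be unit vectors. If the matrix with entries $\langle\phi_\alpha,\phi_\beta\rangle-\langle\chi_\alpha,\chi_\beta\rangle$ has cost less than $A$, then a unitary circuit with $T$ queries maps each $\phi_\alpha$ to within $\sqrt{6A/T}$ of $\chi_\alpha$.*

We bound costs using three rules.

**Lemma 2.2.** *Let $u,v\in L^2(\mathbb R^n)$.*

*(i) We always have $\operatorname{cost}(C_{v,u})\le T\|u\|\|v\|$.*

*(ii) If $\varphi(z)=\int e^{i\xi\cdot z}\,d\nu(\xi)$ for a complex measure of total variation $\|\nu\|_1$, then $\operatorname{cost}(\varphi\omega)\le\|\nu\|_1\operatorname{cost}(\omega)$ for every $\omega$.*

*(iii) If $U\subseteq U'$ is guarded, $u$ is supported in $U$, and $v$ vanishes on $U'$, then $\operatorname{cost}(C_{v,u})\le2\|u\|\|v\|$.*

*Proof.* By homogeneity, assume $\|u\|=\|v\|=1$. Note that $C_{v,u}(s_\beta-s_\alpha)=\langle S_{s_\alpha}v,S_{s_\beta}u\rangle$.

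For (i), take $c_\alpha=\sqrt T S_{s_\alpha}v$ and $d_\beta=\sqrt T S_{s_\beta}u$.

For (ii), multiplication by $e^{i\xi\cdot z}$ multiplies rows and columns by phases, which preserves cost. Now integrate over $\xi$.

For (iii), take $V$ and $Q$ from Definition 2.1. Split $v=v_1+v_2$ into disjointly supported parts that vanish outside $V$ and $-V$, respectively. Let $a_{\alpha,q}$ and $b_{\beta,q}$ be the restrictions of $S_{s_\alpha}v_1$ and $S_{s_\beta}u$ to $Q^{-1}(q)$. These are orthogonal whenever $o_\alpha(q)=o_\beta(q)$, so $\operatorname{cost}(C_{v_1,u})\le1$.

For $v_2$, put $\tilde u(x)=\overline{u(-x)}$ and define $\tilde v_2$ similarly. A change of variables gives $C_{v_2,u}=C_{\tilde u,\tilde v_2}$. Now $\tilde u$ vanishes outside $U$ and $\tilde v_2$ vanishes outside $V$, so the same argument gives cost at most $1$. ∎

### 2.3 Correlations to phases

The next identity lets one function jump over another.

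**Lemma 2.3.** *For all $a,b\in L^2(\mathbb R^n)$ there is a $b'$ with $\|b'\|=\|b\|$ and $C_{a,b}=C_{b',a}$.*

*Proof.* Define $\widehat{b'}=(\hat a/\overline{\hat a})\,\overline{\hat b}$, taking the ratio to be $1$ where $\hat a=0$. Then $|\widehat{b'}|=|\hat b|$ and $\overline{\widehat{b'}}\,\hat a=\overline{\hat a}\,\hat b$. Apply (2.1). ∎

We have no control over the support of $b'$. What matters is that $a$ stays fixed, so one of the two functions always remains inside the body.

**Lemma 2.4 (Leapfrogging).** *Let $K\prec K'$, let $u,w\in L^2(\mathbb R^n)$ with $u$ supported in $K$, and let $y\in\mathbb R^n$. Put $k=\lfloor2h_{K'}(y)\rfloor+1$. Then some function of cost at most $2\sqrt k\,\|u\|\|w\|$ agrees with $C_{w,u}$ on the halfspace $\{z:y\cdot z\ge1\}$.*

*Proof.* If $k>T^2$, use Lemma 2.2(i). Otherwise, let $U_0,\dots,U_{T^2}$ be the guarded chain from $K$ to $K'$, and put
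$$H_l=\{x:y\cdot x\ge l-h_{K'}(y)\}.$$
Then $K'\subseteq H_0$ and $K'\cap H_k=\varnothing$.

Starting from $u_0=u$ and $w_0=w$, we construct pairs $(u_l,w_l)$ with $u_l$ supported in $U_l\cap H_l$. For $0\le l<k$, define
$$u_{l+1}=w_l\,1_{H_{l+1}\cap U_{l+1}},\qquad v_l=w_l\,1_{H_{l+1}\setminus U_{l+1}}.$$
By Lemma 2.3, choose $w_{l+1}$ with $\|w_{l+1}\|=\|u_l\|$ and $C_{u_{l+1},u_l}=C_{w_{l+1},u_{l+1}}$.

If $y\cdot z\ge1$, then $S_zu_l$ is supported in $H_{l+1}$. Therefore
$$C_{w_l,u_l}(z)=C_{v_l,u_l}(z)+C_{u_{l+1},u_l}(z)=C_{v_l,u_l}(z)+C_{w_{l+1},u_{l+1}}(z).$$
Since $u_k=0$, the function $\omega=\sum_{l<k}C_{v_l,u_l}$ agrees with $C_{w,u}$ on the halfspace.

The functions $u_{l+1}$ and $v_l$ are disjoint pieces of $w_l$, so
$$\|u_{l+1}\|^2\|w_{l+1}\|^2+\|u_l\|^2\|v_l\|^2=\|u_l\|^2\big(\|u_{l+1}\|^2+\|v_l\|^2\big)\le\|u_l\|^2\|w_l\|^2.$$
Summing over $l$ gives $\sum_{l<k}\|u_l\|^2\|v_l\|^2\le\|u\|^2\|w\|^2$. By Lemma 2.2(iii) and the Cauchy–Schwarz inequality,
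$$\operatorname{cost}(\omega)\le2\sum_{l<k}\|u_l\|\|v_l\|\le2\sqrt k\,\|u\|\|w\|.\qquad∎$$

A dyadic decomposition removes the restriction to a halfspace.

**Lemma 2.5.** *Under the hypotheses of Lemma 2.4,*
$$\operatorname{cost}\big((1-e^{iy\cdot z})\,C_{w,u}(z)\big)=O\Big(1+\sqrt{h_{K'}(y)}\Big)\|u\|\|w\|.$$

*Proof.* By Lemma 2.2(ii) and (iii), the part of $w$ outside $K'$ contributes at most $4\|u\|\|w\|$. We may therefore assume that $w$ is supported in $K'$. Writing $h=h_{K'}(y)$, we then have $C_{w,u}(z)=0$ whenever $|y\cdot z|>2h$.

Fix a smooth function $\zeta$ supported in $[1,4]$ with $\sum_{j\in\mathbb Z}\zeta(2^{-j}t)=1$ for all $t>0$. For $j\in\mathbb Z$ and $\sigma=\pm1$, put
$$\varphi_{j,\sigma}(z)=(1-e^{iy\cdot z})\,\zeta(\sigma2^{-j}y\cdot z).$$
These functions sum to $1-e^{iy\cdot z}$, and only finitely many of them are nonzero on the differences $s_\beta-s_\alpha$.

Write $\zeta(t)=\int e^{i\theta t}b(\theta)\,d\theta$ with $b$ a Schwartz function. Then $\varphi_{j,\sigma}$ has the form required in Lemma 2.2(ii), with total variation at most
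$$\int|b(\theta)-b(\theta-\sigma2^j)|\,d\theta=O(\min\{1,2^j\}).$$

If $2^j\ge2h$, then $\varphi_{j,\sigma}C_{w,u}=0$. Otherwise, apply Lemma 2.4 to the vector $\sigma2^{-j}y$, for which $k\le4h/2^j$. The function $\varphi_{j,\sigma}$ vanishes outside the corresponding halfspace. Hence the total cost is at most
$$O(\|u\|\|w\|)\sum_{j\in\mathbb Z}\min\{1,2^j\}\sqrt{h/2^j}=O(\sqrt h)\,\|u\|\|w\|.\qquad∎$$

### 2.4 Phases to location

*Proof of Theorem 2.1.* Let $\delta=1/200$. By Definition 2.2 and dilation, for $1\le i\le m$ there is a unit vector $\psi_i$ with
$$\int\|x\|_{K_i}|\psi_i|^2=\delta^2,\qquad\int h_{K_i}|\hat\psi_i|^2\le\tau/\delta^2. \tag{2.3}$$
Markov's inequality gives $P_i:=\|\psi_i1_{K_i}\|^2\ge1-\delta^2$. Put $u_i=\psi_i1_{K_i}/P_i$ and $\rho_i=C_{\psi_i,u_i}$. Then
$$\rho_i(0)=1,\qquad\|u_i\|\le2,\qquad\|u_i-\psi_i\|=\sqrt{1/P_i-1}\le2\delta.$$

We first compare consecutive $\rho_i$. Since $\rho_j(0)=1$, Eq. (2.1) gives
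$$1-\rho_j(z)=\int(1-e^{-i\xi\cdot z})\,\overline{\hat\psi_j(\xi)}\,\hat u_j(\xi)\,d\xi.$$
If $|i-j|=1$, then $K_{i-1}\subseteq4K_j$. Apply Lemma 2.5 to $K_i\prec K_{i-1}$ under the integral, and then use Cauchy–Schwarz and (2.3):
$$\operatorname{cost}\big(\rho_i(1-\rho_j)\big)\le O(1)\int\Big(1+\sqrt{h_{K_j}}\Big)|\hat\psi_j||\hat u_j|=O(\sqrt\tau).$$
The identity
$$\rho_i-\rho_{i+1}=\rho_i(1-\rho_{i+1})-\rho_{i+1}(1-\rho_i)$$
now gives $\operatorname{cost}(\rho_1-\rho_m)=O(m\sqrt\tau)$.

By Lemma 2.2(i), $\operatorname{cost}(C_{\psi_i,\psi_i}-\rho_i)\le2\delta T$. For sufficiently large $C_0$, we conclude that
$$\operatorname{cost}(C_{\psi_1,\psi_1}-C_{\psi_m,\psi_m})\le4\delta T+O(m\sqrt\tau)<5\delta T.$$
Lemma 2.1 therefore gives a $T$-query circuit that maps $S_{s_\alpha}\psi_1$ to within $\sqrt{30\delta}$ of $S_{s_\alpha}\psi_m$.

The algorithm runs this circuit on the known state $\psi_1$ and measures position. Take $c_0=\delta^4$. Since $|1-e^{i\theta}|^2\le2|\theta|$,
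$$\|S_{s_\alpha}\psi_1-\psi_1\|^2\le2\|s_\alpha\|_{K_1}\int h_{K_1}|\hat\psi_1|^2\le2\delta^2.$$
The part of $S_{s_\alpha}\psi_m$ outside $K_m+s_\alpha$ has norm at most $\delta$. Thus the failure probability is at most $(\sqrt{30\delta}+\sqrt2\,\delta+\delta)^2<1/4$.

Because there are finitely many inputs, the circuit acts on a finite-dimensional space, and the position measurement restricts to a POVM on that space. ∎

### 2.5 Threshold queries to optimization

*Proof of Theorem 1.1.* Let $F(x)=\max\{f(x),f(-x)\}$. An unbounded sublevel set of $F$ contains a line through the origin, because it is closed, convex, and symmetric. Then $f$ is bounded above on that line, and so is invariant under translation along it. After passing to the quotient by all such directions, with the quotient norm, we may assume that $\{F\le t\}$ is a convex body for every $t>0$.

Take $\tau=O(n\log n)$ from Proposition 2.1, or $\tau=O(n)$ if $f$ is an $\ell_p$ norm. Define
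$$t_i=2^{m-i-1}\epsilon,\qquad K_i=\{F\le t_i\}\qquad(0\le i\le m),$$
where $m=O(\log(nLR/\epsilon))$ is chosen so that $t_1\ge\tau LR/c_0$. Convexity and $F(0)=0$ give $K_{i-1}\subseteq2K_i$. The Lipschitz bound puts every allowed shift in $(c_0/\tau)K_1$. Set $T=\lceil C_0m\sqrt\tau\rceil$ and $\eta=\epsilon/(16T^2)$.

To make the problem finite, choose a finite $(\eta/L)$-net $\Sigma$ of the allowed shifts. Also choose a finite $(\eta/L)$-net of $K_0+\Sigma$, and let $\bar x$ be a point of this second net nearest to $x$. Divide each interval $[t_i,t_{i-1}]$ into $T^2$ equal subintervals. Let $\mathcal Q$ consist of all pairs of a point of the second net and a midpoint of a subinterval.

The inputs are all pairs $(s',o)$, where $s'\in\Sigma$ and $o$ is a threshold oracle on $\mathcal Q$ for $s'$ with error $2\eta$. The actual oracle, paired with a point $s'\in\Sigma$ nearest to $s$, is such an input.

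Consider a subinterval $[t,t+g]$, whose length satisfies $g\ge8\eta$. Let
$$U=\{F\le t\},\qquad V=\{f>t+g\},\qquad Q(x)=(\bar x,\,t+g/2).$$
If $x\in(U+s_\alpha)\cap(V+s_\beta)$, then $x\in K_0+\Sigma$, and hence
$$f(\bar x-s_\alpha)\le t+\eta,\qquad f(\bar x-s_\beta)>t+g-\eta.$$
The two oracles therefore disagree on $Q(x)$. Since $V\cup(-V)=\{F>t+g\}$, the pair $\{F\le t\}\subseteq\{F\le t+g\}$ is guarded. Thus $K_i\prec K_{i-1}$.

Theorem 2.1 now produces $x$ with $F(x-s')\le\epsilon/2$. This implies $f(x-s)\le F(x-s)\le\epsilon$. ∎

### 2.6 Membership queries to location

A membership oracle for $K+s$ with error $\eta$ answers $+1$ if $x-s+\eta B\subseteq K$, and $-1$ if $x-s\notin K+\eta B$. Such an oracle tests only one body. We obtain a shrinking family from the Macbeath regions near an extreme point.

*Proof of Theorem 1.2.* Decreasing $R$ if necessary, choose $p\in K$ with $\|p\|_2=R$. For $0\le t\le1$, let
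$$M_t=\{x:(1-t)p+x\in K\text{ and }(1-t)p-x\in K\}.$$
The set $\{(x,t):x\in M_t\}$ is convex, and we have $0\in M_0$ and $rB\subseteq M_1$. These facts and the parallelogram law give
$$trB\subseteq M_t\subseteq R\sqrt{2t}\,B,\qquad M_t\subseteq2M_{t/2}. \tag{2.4}$$

Put $t_0=r^2/(8R^2)$, so that $M_t\subseteq(r/2)B$ for $t\le t_0$. For $t\le t'\le t_0$, let $\mu=(t'-t)/(1-t)$. Then
$$M_{t'}\supseteq(1-\mu)M_t+\mu rB\supseteq M_t+\tfrac12(t'-t)rB. \tag{2.5}$$

Set $m=\lceil2\log_2(r/\epsilon)\rceil$, $t_i=2^{-i}t_0$, and $K_i=M_{t_i}$. Take $\tau=O(n\log n)$ and $T=\lceil C_0m\sqrt\tau\rceil$. By (2.4), we have $K_{i-1}\subseteq2K_i$ and $K_m\subseteq(\epsilon/2)B$, and the promised shifts lie in $(c_0/\tau)K_1$.

It remains to construct guarded chains. Divide each $[t_i,t_{i-1}]$ into $T^2$ equal subintervals, and put $\kappa=t_m^2r/(2T^2)$. For a subinterval $[t-g,t+g]$, let
$$D=K-(1-t)p,\qquad V=\mathbb R^n\setminus(D+\kappa B).$$
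We have $trB\subseteq D$ and $\kappa\le gtr\le gr/2$. If $x\notin V\cup(-V)$, then $\pm x\in(1+g)D$, so by (2.5),
$$x\in(1+g)M_t\subseteq M_t+\tfrac12grB\subseteq M_{t+g}.$$
Also by (2.5), $M_{t-g}+\kappa B\subseteq D$. A membership query at $x+(1-t)p$ therefore distinguishes $M_{t-g}$ from $V$, with margin $\kappa$ on each side.

Take $\eta=\kappa/3=r(\epsilon/nR)^{O(1)}$, and round shifts and query points to finite $\eta$-nets as in Section 2.5. The margin absorbs both roundings and the oracle error. Hence $K_i\prec K_{i-1}$, and Theorem 2.1 finds $s$ within distance $\epsilon/2+\eta\le\epsilon$.

Finally, suppose only that $\|s\|_2\le r/2$, so that $(r/2)B\subseteq K+s\subseteq2RB$. With $n\operatorname{polylog}(nR/\gamma)$ queries, where $\gamma\le r$, the algorithm of [1, 2] finds a point $x$ within distance $\gamma$ of $K+s$ that maximizes $p\cdot x/R$ up to $\gamma$. Its failure probability can be made at most $1/12$. Expanding the square gives
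$$\|x-p-s\|_2^2\le4R\gamma+\gamma^2.$$
Taking $\gamma=r(r/nR)^{O(1)}$ and recentering at $x-p$ supplies the warm start. ∎

## 3 Lower bounds

In this section we prove Theorem 1.3. We then show that a small change of shape can make an instance much easier.

### 3.1 Threshold queries

*Proof of Theorem 1.3(a).* Restrict $s$ to $3\epsilon\{1,\dots,N\}^n$, where $N=\lfloor R/(3\epsilon)\rfloor$. A solution of (1.1) then determines $s$. The spectral adversary theorem [16] gives the lower bound
$$\Omega\Big(\|\Gamma\|\big/\max_P\|(I-P)\Gamma P\|\Big).$$
Here $\Gamma$ is any nonzero symmetric nonnegative matrix with zero diagonal, and $P$ ranges over the projectors onto the sets of shifts accepted by a single query.

Following [17], let $J_{ab}=1/|a-b|$ for distinct $a,b\in\{1,\dots,N\}$, and let $J_{aa}=0$. Take $\Gamma=\sum_iJ^{(i)}$, where $J^{(i)}$ acts on coordinate $i$. The uniform vector shows that $\|\Gamma\|=\Omega(n\log N)$.

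A query accepts a product of intervals, so $P=\bigotimes_iP_i$. Thus
$$(I-P)\Gamma P=\sum_i\big((I-P_i)JP_i\big)\otimes\bigotimes_{j\ne i}P_j.$$
The summands have mutually orthogonal ranges. Each has norm at most $\sqrt2\,\pi$, by Hilbert's inequality applied on both sides of the interval. Hence $\|(I-P)\Gamma P\|\le\pi\sqrt{2n}$, which proves the claim. ∎

### 3.2 Noisy evaluation queries

*Proof of Theorem 1.3(b).* Assume $\eta>0$. Put $\kappa=\eta/(1+\ln2n)$ and
$$g(x)=\ln\sum_{i=1}^n2\cosh(x_i/\kappa).$$
Then $0\le\kappa g(x)-\|x\|_\infty\le\kappa\ln2n$. Changing $x_i$ by $\kappa$ multiplies its summand by a factor in $[1/e,e]$. This changes $g$ by at most $e-1$ times that summand's share of the sum. Consequently,
$$\sum_i\sum_\pm|g(x\pm\kappa e_i)-g(x)|\le4. \tag{3.1}$$

For $j\in\mathbb Z$ and $0\le\theta\le1$, define
$$|\omega(j+\theta)\rangle=\cos(\pi\theta/2)|j\rangle+\sin(\pi\theta/2)|j+1\rangle.$$
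Draw a random oracle by measuring $|\omega(g(x-s))\rangle$ once for each possible query point $x$ and multiplying the result by $\kappa$. Every outcome is a valid oracle with error $\eta$, so the algorithm succeeds with probability at least $2/3$.

We purify this randomness, as in [18], by keeping the unmeasured state in a separate register for each $x$. A query at $x$ becomes a fixed unitary $U_x$ that reads this register. Add a basis vector $|\bot\rangle$, and let $W_{x,s}$ be the reflection exchanging $|\bot\rangle$ and $|\omega(g(x-s))\rangle$.

Conjugating the computation by $\bigotimes_xW_{x,s}$ leaves its output distribution unchanged and makes its initial state independent of $s$. A query at $x$ now acts as $O_{x,s}=W_{x,s}U_xW_{x,s}$. Since $|\omega(\cdot)\rangle$ is $(\pi/2)$-Lipschitz,
$$\|O_{x,s}-O_{x,s'}\|=O\big(|g(x-s)-g(x-s')|\big). \tag{3.2}$$

Restrict $s$ to $\kappa\{1,\dots,N\}^n$, where $N=\lfloor R/\kappa\rfloor$. Let $A$ be the adjacency matrix of the path on $N$ vertices. Its eigenvalues are $\mu_j=2\cos(\pi j/(N+1))$, and its unit eigenvectors have entries of magnitude at most $\sqrt{2/(N+1)}$. Define the positive semidefinite operator
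$$H=\sum_i(\mu_1I-A^{(i)}).$$

Run the algorithm with an additional register holding $s$, initially in the zero-energy state of $H$. For each $x$, Eqs. (3.1) and (3.2) bound the row and column sums of the block norms of $[H,\bigoplus_sO_{x,s}]$ by a constant. Each query therefore changes the expectation of $H$ by $O(1)$. After $T$ queries, the state $\Psi$ satisfies $\langle\Psi,H\Psi\rangle=O(T)$.

We now show that success requires large energy. An output is correct only for shifts in a box with at most $b=3\epsilon/\kappa$ grid points per side. Put $\lambda=400b^2$. Since $\mu_1-\mu_j\ge4(j-1)^2/(N+1)^2$, a projector $P$ onto at most $b$ vertices of the path satisfies
$$\operatorname{Tr}\big(Pe^{-\lambda(\mu_1I-A)}\big)\le\frac{2b}{N+1}\sum_je^{-\lambda(\mu_1-\mu_j)}\le\frac{2b}{N+1}+\frac b{\sqrt\lambda}\le0.11<e^{-2}.$$
Thus the projector $\Pi$ onto any such box satisfies $\|\Pi e^{-\lambda H}\Pi\|\le e^{-2n}$.

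Let $E$ project onto energies at most $n/\lambda$. Since $E\preceq e^ne^{-\lambda H}$, we have $\|\Pi E\|\le e^{-n/2}$. The success projector is a direct sum of box projectors over the outputs, so it obeys the same bound. It follows that
$$\|(I-E)\Psi\|^2\ge\big(\sqrt{2/3}-e^{-n/2}\big)^2\ge1/5.$$
Hence $\langle\Psi,H\Psi\rangle\ge n/(5\lambda)$, and $T=\Omega(n\kappa^2/\epsilon^2)$. ∎

### 3.3 Smoothed hypercube

Section 3.4 of [1] considers the bodies
$$\prod_{i=1}^n[s_i-2+\varrho,\ s_i+1-\varrho]+\varrho B,\qquad s\in\{0,1\}^n,\quad\varrho=\frac3{2n+1},$$
and remarks that the $\Omega(\sqrt n)$ membership bound persists for them. In fact, $O(\log n)$ exact membership queries suffice.

Given $Y\subseteq\{1,\dots,n\}$ and an integer $j\ge0$, query the point with $x_i=1-\varrho+\varrho/\sqrt{j+1/2}$ for $i\in Y$ and $x_i=0$ otherwise. This point belongs to the body exactly when at most $j$ indices $i\in Y$ have $s_i=0$. Binary search therefore computes $\sum_{i\in Y}s_i$, and the Bernstein–Vazirani algorithm [19] recovers $s$.

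This does not affect the main theorems of [1]. It shows that, although Theorems 1.1 and 1.2 hold uniformly over shapes, the cost of a particular instance can depend sharply on its corners.

## Appendix A: State conversion

The following proof adapts the algorithm of Belovs and Yolcu [12] to the error term in (2.2).

*Proof of Lemma 2.1.* Let $M$ be the difference of the two Gram matrices, and take a representation (2.2) with bound $A$. Write $a_\alpha=\bigoplus_qa_{\alpha,q}$ and $b_\alpha=\bigoplus_qb_{\alpha,q}$. Let $O_\alpha$ multiply summand $q$ by $o_\alpha(q)$. The first term of (2.2) is then $\frac12\langle a_\alpha,(I-O_\alpha O_\beta)b_\beta\rangle$. Define
$$v_\alpha=\frac{(a_\alpha+b_\alpha)\oplus O_\alpha(a_\alpha-b_\alpha)}{\sqrt8},\qquad e_\alpha^\pm=\frac{c_\alpha\pm d_\alpha}{2\sqrt T}.$$
These satisfy $\|v_\alpha\|^2\le A/2$ and $\|e_\alpha^\pm\|^2\le A/T$.

Let $O_\alpha$ act on both summands of $v_\alpha$. Since $M$ is Hermitian, averaging (2.2) with its adjoint gives
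$$M_{\alpha\beta}=\langle v_\alpha,v_\beta\rangle-\langle O_\alpha v_\alpha,O_\beta v_\beta\rangle+\langle e_\alpha^+,e_\beta^+\rangle-\langle e_\alpha^-,e_\beta^-\rangle.$$
All spaces can be taken finite-dimensional. Two families of vectors with equal Gram matrices differ by a unitary, so there is an input-independent unitary $W$ with
$$W(\phi_\alpha\oplus e_\alpha^-\oplus O_\alpha v_\alpha)=\chi_\alpha\oplus e_\alpha^+\oplus v_\alpha.$$

Consider a direct sum of $T$ slots, each holding $(\phi_\alpha\oplus e_\alpha^-)/\sqrt T$, and one further summand holding $v_\alpha/\sqrt T$. For each slot in turn, apply $O_\alpha$ to the last summand, and then apply $W$ to that slot and the last summand. This uses $T$ queries. It changes every slot to $(\chi_\alpha\oplus e_\alpha^+)/\sqrt T$ and restores the last summand.

The actual algorithm spreads $\phi_\alpha$ uniformly over the slots, omits the components $e_\alpha^-$ and $v_\alpha$, runs this circuit, and undoes the spreading. The omitted components have total norm at most $\sqrt{3A/(2T)}$. The same bound holds for the components $e_\alpha^+$ and $v_\alpha$ of the final vector. The error is therefore at most $2\sqrt{3A/(2T)}=\sqrt{6A/T}$. ∎
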